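# Maximum likelihood for multidimensional gradient diffusions: exact rates, and collapse over Lipschitz drifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^d$, $d\ge2$, with unit diffusion matrix and confining gradient drift is observed continuously on $[0,T]$. We determine what maximum likelihood does on the classes used to analyse kernel estimators. Over gradient drifts with a prescribed Lipschitz bound, near-maximizers converge almost surely to zero, whatever the true drift. Indeed, the upper semicontinuous envelope of the log-likelihood is its Stratonovich version plus a constant. Over a ball of drifts with $m\ge2$ bounded derivatives, measured in Euclidean norm, the worst-case mean integrated squared error on a large cube has exact order $T^{-2m/(2m+d)}$, $(\log T/T)^{1/2}$ or $T^{-(m-1)/(d-2)}$, according as $d<2m$, $d=2m$ or $d>2m$. Only the first rate is minimax.

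**Résumé**

**Maximum de vraisemblance pour les diffusions de type gradient.** En dimension $d\ge2$, sous une borne de Lipschitz, les quasi-maximiseurs de la vraisemblance tendent presque sûrement vers zéro. Sur une boule de régularité entière $m\ge2$, nous obtenons l'ordre exact de leur risque maximal sur un grand cube. Il est minimax si et seulement si $d<2m$.

## Version française abrégée

Pour la diffusion stationnaire (1), la log-vraisemblance d'une dérive de type gradient s'écrit sans intégrale stochastique, voir (2). La Proposition 2.1 donne le risque des quasi-maximiseurs sur une classe régulière. Sous une simple borne sur la matrice jacobienne, on peut saturer cette borne le long de la trajectoire presque sans modifier la dérive (Proposition 3.1). Le terme d'Itô perd alors toute information, d'où l'inconsistance (Proposition 3.2).

## 1. Likelihood estimation of the trend coefficient

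Let $d\ge2$ and let $\{X_t\}$ be the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t,\qquad 0\le t\le T. \tag{1}$$
As in Bianchi [5], $\mathcal S_d$ is the class of drifts such that:

(A1) $S$ is Lipschitz;

(A2) $(S(x),x)\le-r|x|^{1-p}$ for $|x|\ge M_0$, for some $r,M_0>0$ and $0\le p<1$;

(A3) $S=\nabla V$ for some potential $V$;

(A4) $S$ is $C^2$ and its first two derivatives grow at most linearly.

For $S\in\mathcal S_d$ the process is reversible and ergodic. Its invariant law $\mu$ has density $f\propto e^{2V}$. We write $\mu_T=T^{-1}\int_0^T\delta_{X_t}dt$ for the occupation measure.

In [5], $S$ is estimated by smoothing $\mu_T$ with a kernel. For $d>2$ the pointwise mean-square error is $O(T^{-4/(d+4)})$. Condition (A3) also offers a method with no bandwidth. By Girsanov's and Itô's formulas, the normalized log-likelihood of a candidate $B=\nabla U$, given $X_0$, is
$$\ell_T(B)=\frac{U(X_T)-U(X_0)}{T}-\frac12\mu_T\big(|B|^2+\operatorname{div}B\big). \tag{2}$$
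This is defined for all $B$ simultaneously. It is bounded above as soon as the Lipschitz constant in (A1) is bounded. *Can one simply maximize it?*

A *near-maximizer* over a class $\mathcal F$, with deterministic tolerance $\gamma_T>0$, is an estimator $\hat S_T\in\mathcal F$ such that $\ell_T(\hat S_T)\ge\sup_{\mathcal F}\ell_T-\gamma_T$. Such estimators exist for the classes below, by separability. Our results apply to all of them, and to exact maximizers when these exist.

Section 2 finds the exact worst-case rate when $m\ge2$ derivatives are bounded. For $m=2$, the smoothness in (A4), the method is rate-optimal only when $d\le3$. Section 3 shows that under a Lipschitz bound alone it is inconsistent at every true drift.

For scalar diffusions, rates for M-estimators were obtained in [16]. In several dimensions, optimal rates are known for kernel estimators [8], and for penalized and Bayesian procedures in smooth periodic models [11,13]. We know of no earlier exact rate or inconsistency theorem for the constrained maximizer of (2).

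## 2. Mean-square asymptotic behavior

Fix an integer $m\ge2$, a number $L>0$, and constants in (A2) with $\sqrt d\,r<LM_0^{1+p}$. Let $\mathcal S^m\subset\mathcal S_d$ consist of the $C^m$ gradient fields $B$ that satisfy (A2) with these constants and
$$|B(0)|\le L,\qquad |D^jB(x)|\le L\quad(1\le j\le m,\ x\in\mathbb R^d).$$
Tensors carry the Euclidean norm. Choose $a_0$ with $rM_0^{-1-p}<a_0<L/\sqrt d$ and put $S_0(x)=-a_0x$. Then
$$S_0+\nabla u\in\mathcal S^m\quad\text{if }u\in C_c^\infty,\ |D^{m+1}u|\le L,\text{ and }\|u\|_{C^m}\text{ is small enough.} \tag{3}$$
Define
$$w_T=\begin{cases}T^{-2m/(2m+d)},&d<2m,\\ (\log T/T)^{1/2},&d=2m,\\ T^{-(m-1)/(d-2)},&d>2m.\end{cases}$$

**Proposition 2.1.** *There is $R_0$ such that the following holds for each cube $Q=[-R,R]^d$ with $R\ge R_0$. Every near-maximizer over $\mathcal S^m$ with $\gamma_T=o(w_T)$ satisfies, as $T\to\infty$,*
$$\sup_{S\in\mathcal S^m}\mathbb E_S\int_Q|\hat S_T-S|^2dx\asymp w_T .$$
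*The minimax risk for this loss has order $T^{-2m/(2m+d)}$. Hence $\hat S_T$ is rate-optimal if and only if $d<2m$.*

Suboptimality of minimum contrast estimators on large classes goes back to Birgé and Massart [6]. See [12] for convex regression and [18] for Lipschitz regression. When $d>2m$, the usual entropy bound in regression is $n^{-m/d}$, and our rate is strictly slower. It comes from the length $T^{-1/(d-2)}$, which also governs Wasserstein distances between $\mu_T$ and $\mu$ [17]. As in [12], our lower bound uses a finely oscillating truth that depends on $T$.

Constants in this section are uniform over $S\in\mathcal S^m$. By (A2), $\mu$ has uniformly bounded moments of every order. Also $f$ is bounded above and away from zero on compact sets. For $\phi\in C^2$ put
$$Z(\phi)=\frac{\phi(X_T)-\phi(X_0)}T-\mu_T(\mathcal L\phi),\qquad\mathcal L=\tfrac12\Delta+S\cdot\nabla .$$
For deterministic $\phi$ this equals $T^{-1}\int_0^T\nabla\phi(X_t)\cdot dW_t$, so $\mathbb EZ(\phi)^2=T^{-1}\mu(|\nabla\phi|^2)$. Moreover,
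$$\ell_T(S+\nabla\phi)-\ell_T(S)=Z(\phi)-\tfrac12\mu_T(|\nabla\phi|^2). \tag{4}$$

**Lemma 2.2.** *Let $q=2$, or let $d\ge3$ and $q=2d/(d+2)$. For bounded $g$ supported in a fixed cube, $T\operatorname{Var}\mu_T(g)\le C\|g\|_{L^q}^2$.*

*Proof.* Let $\mathcal E(u)=\frac12\mu(|\nabla u|^2)$. Reversibility and the spectral theorem give
$$T\operatorname{Var}\mu_T(g)\le2\sup_{u\in C_c^\infty}\operatorname{Cov}_\mu(g,u)^2/\mathcal E(u).$$
We use the Lyapunov argument of [4]. For $\Lambda=1+|x|^2$, (A2) gives $-\mathcal L\Lambda/\Lambda\ge1/\Lambda-C1_{Q'}$, where $Q'$ is a large cube containing the support of $g$. Subtract a constant from $u$ so that $\int_{Q'}u\,dx=0$. The Poincaré–Sobolev inequality gives $\|u\|^2_{L^{q'}(Q')}\le C\mathcal E(u)$, with $q'\ge2$ conjugate to $q$.

Integration by parts gives $\mu(-u^2\mathcal L\Lambda/\Lambda)\le\mathcal E(u)$. Thus $\mu(u)^2\le\mu(\Lambda)\mu(u^2/\Lambda)\le C\mathcal E(u)$. Hölder's inequality now yields $|\operatorname{Cov}_\mu(g,u)|\le C\|g\|_{L^q}\mathcal E(u)^{1/2}$. ∎

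Let $\mathcal D$ be the set of $\phi$ such that $\nabla\phi$ is a difference of two elements of $\mathcal S^m$. With $\omega(y)=(1+|y|)^{d+1}$, put
$$\|v\|_*=\sup_y\frac{|v(y)|}{(1+|y|)^{m+1}},\qquad N(\phi)^2=\int\frac{|D^{m+1}\phi|^2}{\omega}\,dy .$$
Both $\|\nabla\phi\|_*$ and $N(\phi)$ are bounded on $\mathcal D$. Scales are always dyadic, that is, of the form $2^{-j}$.

**Lemma 2.3.** *For $T\ge1$ and scales $h\le\rho\le1$ there is a random variable $\zeta$, with $\mathbb E\zeta^2\le C$, such that almost surely, for all $\phi\in\mathcal D$,*
$$|Z(\phi)|\le\zeta\Big[\frac{\|\nabla\phi\|_*}{\sqrt{T\rho^d}}+N(\phi)\Big(\frac1T\sum_{h<s\le\rho}s^{2m-d}\Big)^{1/2}+h^{m-1}\Big]. \tag{5}$$

*Proof.* Take $K\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,m$. Write $K_s=s^{-d}K(\cdot/s)$ and split
$$\phi=K_\rho*\phi+(K_h-K_\rho)*\phi+(\phi-K_h*\phi).$$

For the first term, stochastic Fubini gives
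$$Z(K_\rho*\phi)=\int\nabla\phi(y)\cdot\xi(y)\,dy,\qquad\xi(y)=\frac1T\int_0^TK_\rho(X_t-y)\,dW_t .$$
Cauchy–Schwarz with weight $\omega$, Itô's isometry and the moment bounds give
$$\mathbb E\Big(\int(1+|y|)^{m+1}|\xi(y)|\,dy\Big)^2\le\frac C{T\rho^d}.$$
The identity holds simultaneously on a countable dense subset of $\mathcal D$, and hence on $\mathcal D$ by continuity.

For the second term, the moments of $K_{1/2}-K$ vanish up to order $m$. So $K_{1/2}-K=\sum_{|\alpha|=m+1}\partial^\alpha G^\alpha$ with $G^\alpha\in C_c^\infty$. Setting $H^\alpha=\sum_{h<s\le\rho}s^{m+1}G^\alpha_s$, we obtain
$$Z\big((K_h-K_\rho)*\phi\big)=\sum_\alpha\int\partial^\alpha\phi(y)\,Z(H^\alpha(\cdot-y))\,dy .$$
For $s'\le s$ we have $|\int\nabla G_s^\alpha\cdot\nabla G^\alpha_{s'}|\le\|\Delta G_s^\alpha\|_\infty\|G_{s'}^\alpha\|_1\le Cs^{-d-2}$. Therefore
$$\mathbb E\int\omega(y)Z(H^\alpha(\cdot-y))^2dy\le\frac CT\|\nabla H^\alpha\|_2^2\le\frac CT\sum_{h<s\le\rho}s^{2m-d},$$
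and Cauchy–Schwarz gives the second term of (5).

Finally, $\|\phi-K_h*\phi\|_{C^2}\le Ch^{m-1}$. By the definition of $Z$, the last term contributes at most $Ch^{m-1}(1+\mu_T(|S|))$. ∎

*Proof of the upper bounds in Proposition 2.1.* Write $\hat S_T-S=\nabla\hat\phi$. By (4),
$$\tfrac12\mu_T(|\nabla\hat\phi|^2)\le Z(\hat\phi)+\gamma_T. \tag{6}$$
If $d\ge2m$, apply (5) with $\rho=1$ and $h\asymp T^{-1/(d-2)}$. This gives $\mathbb E\mu_T(|\nabla\hat\phi|^2)\le Cw_T$.

For the rest of this proof let $\rho\asymp T^{-1/(2m+d)}$. The class $\mathcal S^m$ has a $\rho^m$-net $B_1,\dots,B_n$ for $\|\cdot\|_*$ with $\log n\le C\rho^{-d}$. To see this, note that the functions $2^{-im}B(2^i\cdot)$ are bounded in $C^m$ of the unit ball. Cover them with accuracy $c\,2^i\rho^m$ using [15, Theorem 2.7.1], and sum the entropies over $i\ge0$.

Write $B_j-S=\nabla\phi_j$ and $M=\max_j[Z(\phi_j)-\frac18\mu_T(|\nabla\phi_j|^2)]$. The exponential supermartingales give $\mathbb Ee^{TM/4}\le n$. Hence $\mathbb EM\le C\rho^{2m}$.

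Suppose $d<2m$, and choose $j$ with $\|\hat S_T-B_j\|_*\le\rho^m$. Apply (5) with $h$ so small that $h^{m-1}\le\rho^{2m}$. We get $|Z(\hat\phi-\phi_j)|\le C\zeta\rho^{2m}$, so
$$Z(\hat\phi)\le M+C\zeta\rho^{2m}+\tfrac14\mu_T(|\nabla\hat\phi|^2)+\rho^{2m}\mu_T\big((1+|x|)^{2m+2}\big).$$
With (6), this again gives $\mathbb E\mu_T(|\nabla\hat\phi|^2)\le Cw_T$.

In any dimension, let $B_{\tilde\jmath}$ maximize $\ell_T$ over the net, and let $B_{j_0}$ be a net point nearest to $S$. Then
$$\tfrac38\mu_T(|\nabla\phi_{\tilde\jmath}|^2)\le M-Z(\phi_{j_0})+\tfrac12\mu_T(|\nabla\phi_{j_0}|^2),$$
and the right side has mean at most $C\rho^{2m}$.

It remains to pass from $\mu_T$ to Lebesgue measure. Divide $Q$ into equal cubes $I$ of side comparable to $\rho$. Call $I$ good if $\mu_T(1_IP^2)\ge\frac12\mu(1_IP^2)$ for all polynomials $P$ of degree less than $m$. Apply Lemma 2.2 and Chebyshev's inequality to the Gram matrix of the rescaled monomials. This shows that $I$ is bad with probability at most $C/(T\rho^d)\le C\rho^{2m}$.

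For $\phi\in\mathcal D$, Taylor's formula on a good cube gives
$$\int_I|\nabla\phi|^2\le C\mu_T(1_I|\nabla\phi|^2)+C\rho^{2m}\big(|I|+\mu_T(I)\big).$$
On bad cubes $|\nabla\phi|\le C$. So for any random $\phi\in\mathcal D$,
$$\mathbb E\int_Q|\nabla\phi|^2\le C\,\mathbb E\mu_T(|\nabla\phi|^2)+C\rho^{2m}.$$
Since $\rho^{2m}\le Cw_T$, both upper bounds follow. ∎

For the lower bounds, fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $|D^{m+1}b|\le1$. For a dyadic cube $I=x_I+s[0,1]^d$, put $b_I=s^{m+1}b((\cdot-x_I)/s)$. The next lemma builds a perturbation that fits the noise. Its stopping rule follows the idea of Ajtai, Komlós and Tusnády [1].

**Lemma 2.4.** *Let $d\ge2m$. There is $c_0>0$ such that, for large $T$ and every $S\in\mathcal S^m$, some random $g\in C_c^\infty((0,1)^d)$ satisfies*
$$|D^{m+1}g|\le L,\qquad\|g\|_{C^m}=o(1),\qquad\|\nabla g\|_\infty^2=o(w_T),\qquad\mathbb P(Z(g)\ge c_0w_T)\ge c_0 .$$
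*The $o(\cdot)$ bounds are deterministic and uniform in $S$.*

*Proof.* If $d>2m$, use one scale $s\asymp T^{-1/(d-2)}$. If $d=2m$, use all scales between $T^{-1/(d-2)}$ and $T^{-1/(2d)}$. Let $J$ be the number of scales. For each of them,
$$w_T\asymp\sqrt J\,T^{-1/2}s^{m-d/2},\qquad s^{2m}=o(w_T).$$

For $I\subset[0,1]^d$ of side $s$, we have $\mathbb EZ(b_I)^2\asymp T^{-1}s^{2m+d}$. The Burkholder–Davis–Gundy inequality and Lemma 2.2, with $q=2d/(d+2)$, give
$$\mathbb EZ(b_I)^4\le CT^{-2}\big(s^{4m+2d}+T^{-1}s^{4m+d+2}\big)\le CT^{-2}s^{4m+2d}.$$
By Hölder's inequality, $\mathbb E|Z(b_I)|\ge cT^{-1/2}s^{m+d/2}$.

Let $\alpha=\tau L/\sqrt J$, with $\tau$ a small constant. We build $g$ from coarse scales to fine ones. Let $g_s$ be the sum built before scale $s$. Call a cube $I$ of side $s$ active if $\sup_I|D^{m+1}g_s|\le L/2$. On each active cube add $\alpha\operatorname{sign}(Z(b_I))\,b_I$. By induction $|D^{m+1}g|\le L$. The other two deterministic bounds follow by summing geometric series.

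Write $\alpha u_s$ for the layer added at scale $s$, so that $\|D^ju_s\|_\infty\le C_js^{m+1-j}$. One integration by parts gives
$$\Big|\int\langle D^{m+1}u_s,D^{m+1}u_{s'}\rangle\Big|\le Cs'/s\qquad(s'\le s).$$
Hence $\|D^{m+1}g_s\|_2^2\le C\alpha^2J=C\tau^2L^2$. Also $\|D^{m+2}g_s\|_\infty\le C\alpha/s$. For small $\tau$, this forces $|D^{m+1}g_s|\ge L/4$ throughout each inactive cube. So at most $C\tau^2s^{-d}$ cubes of side $s$ are inactive.

Cauchy–Schwarz now gives
$$\mathbb E\sum_{I\text{ active, of side }s}|Z(b_I)|\ge(c-C\tau)\,T^{-1/2}s^{m-d/2}.$$
Fix $\tau$ small. Then $Z(g)\ge0$ and $\mathbb EZ(g)\ge cw_T$. Minkowski's inequality gives $\mathbb EZ(g)^2\le Cw_T^2$, and the Paley–Zygmund inequality concludes. ∎

**Lemma 2.5.** *For each $\eta>0$ there is $\psi\in C_c^\infty((0,1)^d)$ with $|D^{m+1}\psi|\le L$ and $\int_{(0,1)^d}(L^2-|D^{m+1}\psi|^2)\le\eta$.*

*Proof.* Let $\beta$ be the supremum of $\int|D^{m+1}\psi|^2$ under the constraint. Given an admissible $\psi$, take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le L-|D^{m+1}\psi|$. The function $\psi+n^{-m-1}\chi\sin(nx_1)$ is admissible after multiplication by a factor $1-O(1/n)$. Its energy tends to $\int|D^{m+1}\psi|^2+\frac12\int\chi^2$. Taking the supremum over $\chi$ gives
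$$\tfrac12\int_{(0,1)^d}(L-|D^{m+1}\psi|)^2\le\beta-\int|D^{m+1}\psi|^2 .$$
Now follow a maximizing sequence. ∎

*Proof of the lower bounds in Proposition 2.1.* The minimax bound is standard. Consider the drifts $S_0+\tau\nabla\sum_I\pm b_I$, with $I\subset[0,1]^d$ of side $s\asymp T^{-1/(2m+d)}$ and $\tau$ small. Changing one sign changes the drift by order $s^{2m+d}$ in squared $L^2$ norm. It changes the law of the path by at most $C\tau^2+o(1)$ in Kullback–Leibler divergence. Assouad's lemma [14, Chapter 2] gives a risk of at least $cs^{2m}$. This also settles the case $d<2m$.

Let $d\ge2m$. Apply (5) with $\rho=1$ and $h\asymp\lambda T^{-1/(d-2)}$. Outside an event of probability $c_0/4$, every $\phi\in\mathcal D$ satisfies
$$Z(\phi)\le C\big[T^{-1/2}+C_\lambda w_TN(\phi)+\lambda^{m-1}w_T\big].$$
Fix $\lambda$ small, and note that $T^{-1/2}=o(w_T)$. We obtain $c_1>0$, independent of $S$, such that for large $T$ and outside that event,
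$$Z(\phi)\ge c_0w_T/2\quad\Longrightarrow\quad N(\phi)^2\ge c_1. \tag{7}$$

Choose an integer $R_0$ such that $Q_0=[-R_0,R_0]^d$ satisfies $4L^2\int_{Q_0^c}\omega^{-1}\le c_1/4$. Take $\psi$ from Lemma 2.5 with $\eta|Q_0|\le c_1/4$. Tile $Q_0$ by cubes of side $s$ and put
$$\Psi=\sum_Is^{m+1}\psi\big((\cdot-x_I)/s\big).$$
Choose $s$ with $s^{2m}\asymp w_T$ and $\|\nabla\Psi\|_\infty^2\le c_0w_T/4$. We take $S=S_0+\nabla\Psi$ as the true drift, and $S_0+\nabla g$ as a competitor, with $g$ from Lemma 2.4. By (3), both lie in $\mathcal S^m$ for large $T$.

By (4),
$$Z(\hat\phi)\ge Z(g)-Z(\Psi)-\|\nabla g\|_\infty^2-\|\nabla\Psi\|_\infty^2-\gamma_T .$$
Here $\mathbb EZ(\Psi)^2\le Cw_T/T=o(w_T^2)$. So Lemma 2.4 and (7) give $N(\hat\phi)^2\ge c_1$ with probability at least $c_0/2$. On this event, $\int_{Q_0}|D^{m+1}\hat\phi|^2\ge3c_1/4$.

On the other hand, $\hat S_T\in\mathcal S^m$ implies $|D^{m+1}\Psi+D^{m+1}\hat\phi|\le L$. Expanding the square and integrating by parts $m$ times,
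$$\int_{Q_0}|D^{m+1}\hat\phi|^2\le\eta|Q_0|-2\int\langle D^{m+1}\Psi,D^{m+1}\hat\phi\rangle\le\frac{c_1}4+C_\psi s^{-m}\int_{Q_0}|\nabla\hat\phi| .$$
Thus $\int_{Q_0}|\hat S_T-S|^2\ge cs^{2m}\ge c'w_T$ with probability at least $c_0/2$. ∎

## 3. Almost sure behavior

The exponent $(m-1)/(d-2)$ vanishes at $m=1$. In that case the likelihood can be described exactly, for every finite $T$ and every $d\ge2$.

Let $\mathcal C$ be a compact convex set of symmetric matrices whose interior contains a negative definite matrix. Put
$$\mathcal S(\mathcal C)=\{B\in\mathcal S_d:\ DB(x)\in\mathcal C\text{ for all }x\},\qquad\kappa=\max_{A\in\mathcal C}(-\operatorname{tr}A).$$
The constants in (A2) may now depend on $B$, as in [5]. Replacing the Itô integral in the log-likelihood by a Stratonovich integral gives
$$\ell_T^\circ(B)=\frac{U(X_T)-U(X_0)}T-\frac12\mu_T(|B|^2).$$
This functional is continuous for locally uniform convergence. By (2), $\ell_T\le\ell_T^\circ+\kappa/2$ on $\mathcal S(\mathcal C)$.

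**Proposition 3.1.** *Let $S\in\mathcal S_d$. Almost surely, for all $T>0$ and all $B\in\mathcal S(\mathcal C)$, there are $B_n\in\mathcal S(\mathcal C)$ converging locally uniformly to $B$ with*
$$\ell_T(B_n)\longrightarrow\ell_T^\circ(B)+\kappa/2 .$$
*Thus $\ell_T^\circ+\kappa/2$ is the upper semicontinuous envelope of $\ell_T$ on $\mathcal S(\mathcal C)$.*

**Proposition 3.2.** *Let $S\in\mathcal S_d$, and let $\hat S_T$ be a near-maximizer over $\mathcal S(\mathcal C)$ with $\gamma_T\to0$. Almost surely, the following limits hold uniformly on compact sets.*

*(i) If $\mathcal C=\{-LI\le A\le LI\}$ with $L>0$, then $\hat S_T\to0$.*

*(ii) If $\mathcal C=\{-LI\le A\le-aI\}$ with $0<a<L$, then $\hat S_T(x)\to-a(x-\bar x)$, where $\bar x=\int y\,d\mu(y)$.*

In (i), the class consists of all drifts in $\mathcal S_d$ with Lipschitz constant at most $L$. In (ii), it corresponds to smooth, strongly log-concave invariant densities. Both conclusions hold even when $S$ belongs to the class.

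Nothing similar occurs for $d=1$. There $\mu_T$ has a density, so $\ell_T$ is itself continuous on these classes.

Proposition 3.1 is a Lusin-type statement in the spirit of Alberti [2], but it must preserve the constraint $\mathcal C$ exactly. For the related non-closability of gradients with respect to singular measures, see [10]. The key step is the next lemma. Let $\mathcal M$ be the space of finite measures $\sigma$ on $\mathbb R^d$, with values in symmetric matrices, such that
$$\Big|\int D^2u:d\sigma\Big|\le C_\sigma\big(\|u\|_\infty+\|\nabla u\|_\infty\big)\qquad(u\in C_c^\infty). \tag{8}$$

**Lemma 3.3.** *Almost surely, every $\sigma\in\mathcal M$ is singular with respect to $\mu_T$, for every $T>0$.*

We use the following theorem of De Philippis and Rindler [9, Theorem 1.1]. Suppose a vector measure $\Sigma$ solves a constant-coefficient system $\sum_{|\alpha|\le k}P_\alpha\partial^\alpha\Sigma=0$. Let $|\Sigma|^s$ be the Lebesgue-singular part of $|\Sigma|$. Then for $|\Sigma|^s$-almost every $x$ there is a unit vector $\xi$ with
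$$\sum_{|\alpha|=k}\xi^\alpha P_\alpha\,\frac{d\Sigma}{d|\Sigma|}(x)=0 .$$
The subspaces $\mathcal T(x)$ below are second-order analogues of the tangent bundles of measures in [3]; see also [7].

*Proof.* It suffices to treat a fixed integer $T$. Let $\nu=T\mu_T$.

*Step 1: a field of subspaces.* Write $d\sigma/d\nu$ for the density of the absolutely continuous part of $\sigma$. Choose $\sigma_n\in\mathcal M$ whose densities $A_n=d\sigma_n/d\nu$ are dense in $L^1(\nu)$ among all such densities. Put $\mathcal T(x)=\operatorname{span}\{A_n(x):n\ge1\}$. For every $\sigma\in\mathcal M$, we have $d\sigma/d\nu\in\mathcal T(x)$ almost everywhere. We must show that $\mathcal T=\{0\}$.

For a symmetric matrix $A$ and a finite measure $\nu'$, let $\delta_A(\nu')$ be the total variation distance from $A\nu'$ to $\mathcal M$. We claim that
$$\delta_A(\nu')=\int\operatorname{dist}(A,\mathcal T(x))\,d\nu'(x)\qquad(0\le\nu'\le\nu). \tag{9}$$
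The inequality $\ge$ follows by comparing densities with respect to $\nu$.

For the converse, Leibniz's rule shows that $\mathcal M$ is stable under multiplication by $C_c^\infty$ functions. Its closure in total variation is therefore stable under multiplication by bounded Borel functions. So the closure contains $\chi A_n\nu$ for every bounded Borel $\chi$. Partitioning according to a basis of $\mathcal T(x)$ and truncating the coefficients, we see that it contains $F\nu$ for every integrable section $F$ of $\mathcal T$. Take $F$ to be $d\nu'/d\nu$ times the orthogonal projection of $A$ onto $\mathcal T(x)$. This proves (9).

The conditions $\|\sigma\|\le n$ and $C_\sigma\le n$ define weak-$*$ compact sets exhausting $\mathcal M$. Hence $\delta_A$ is a decreasing limit of lower semicontinuous functions, and is Borel. It is also translation invariant. By (9), the desired event is that $\delta_A(\nu)=|A|T$ for all rational $A$. By Girsanov's theorem we may therefore assume that $X$ is a Brownian motion.

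*Step 2: the field is deterministic.* Let $\nu_{s,t}=\int_s^t\delta_{X_u}du$ and
$$Y_t=\delta_A(\nu_{0,t})=\int_0^t\operatorname{dist}(A,\mathcal T(X_u))\,du .$$
By (9), $Y_t-Y_s=\delta_A(\nu_{s,t})$. This is a fixed Borel function of the increments of $X$ on $[s,t]$. So $Y$ has stationary independent increments. It is also $|A|$-Lipschitz, whence $\operatorname{Var}Y_t\le|A|^2t^2/n$ for every $n$. Thus $Y_t=c(A)t$, with $c(A)$ deterministic.

The function $c$ is Lipschitz. By isotropy, $c(OAO^{\mathsf T})=c(A)$ for orthogonal $O$. Using countably many $A$, we conclude that almost surely $\operatorname{dist}(\cdot,\mathcal T(x))=c$ for $\nu$-almost every $x$. Hence $\mathcal T(x)$ equals the fixed subspace $\mathcal T_0=\{c=0\}$, which is invariant under orthogonal conjugation.

*Step 3: the field is trivial.* By (8) and the Hahn–Banach and Riesz theorems, there are finite measures $\alpha_n,\beta_n$ with
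$$\operatorname{div}\operatorname{div}\sigma_n+\operatorname{div}\alpha_n+\beta_n=0 .$$
Apply the quoted theorem to $\Sigma=(\sigma_n,\alpha_n,\beta_n)_{n\le k}$, for each $k$. Since $d\ge2$, the Brownian trace is Lebesgue-null. So on the set where $d|\Sigma|/d\nu>0$, the measure $\nu$ is absolutely continuous with respect to $|\Sigma|^s$. Off this set, $A_1,\dots,A_k$ vanish $\nu$-almost everywhere.

It follows that, for $\nu$-almost every $x$, some unit vector $\xi$ satisfies $\xi^{\mathsf T}A_n(x)\xi=0$ for all $n\le k$. Finitely many $A_n(x)$ span $\mathcal T_0$. So some unit $\xi$ satisfies $\xi^{\mathsf T}A\xi=0$ for all $A\in\mathcal T_0$. By orthogonal invariance every unit vector does. Therefore $\mathcal T_0=\{0\}$. ∎

*Proof of Proposition 3.1.* Work on the event of Lemma 3.3. Let $A_0\in\operatorname{int}\mathcal C$ be negative definite. Replacing $B$ by $(1-\eta)B+\eta A_0x$ and letting $\eta\to0$, we may assume that $H=DB$ takes values in $\operatorname{int}\mathcal C$.

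Fix $\varepsilon>0$ and an open ball $\Omega$ containing the trajectory. In the space of continuous symmetric matrix fields on $\overline\Omega$, consider the convex sets
$$\mathcal U=\{D^2u:\ u\in C_c^\infty(\Omega),\ \|u\|_{C^1}\le\varepsilon\},$$
$$\mathcal O=\{F:\ H+F\in\operatorname{int}\mathcal C\text{ on }\overline\Omega,\ -\mu_T(\operatorname{tr}(H+F))>\kappa-\varepsilon\}.$$
Choose $A_*\in\operatorname{int}\mathcal C$ with $-\operatorname{tr}A_*>\kappa-\varepsilon$. The set $\mathcal O$ is open and contains $A_*-H$.

Suppose that $\mathcal U\cap\mathcal O=\emptyset$. Then there are a nonzero matrix measure $\sigma$ on $\overline\Omega$ and a number $\beta\ge0$ such that
$$\int G:d\sigma\le\beta\le\int F:d\sigma\qquad(G\in\mathcal U,\ F\in\mathcal O).$$
The first inequality and Leibniz's rule show that $\chi\sigma\in\mathcal M$ for all $\chi\in C_c^\infty(\Omega)$. By Lemma 3.3, $\sigma\perp\mu_T$.

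Choose a continuous $F_0$ with $\int F_0:d\sigma<0$, so small that $H+F_0\in\operatorname{int}\mathcal C$ on $\overline\Omega$. Choose continuous $\chi_n:\overline\Omega\to[0,1]$ tending to $1$ in $L^1(\mu_T)$ and to $0$ in $L^1(|\sigma|)$. For large $n$, the field
$$F_n=\chi_n(A_*-H)+(1-\chi_n)F_0$$
belongs to $\mathcal O$ and satisfies $\int F_n:d\sigma<0$. This contradicts $\beta\ge0$.

So some $D^2u\in\mathcal U$ lies in $\mathcal O$. Then $B+\nabla u\in\mathcal S(\mathcal C)$ and, by (2),
$$\ell_T(B+\nabla u)\ge\ell_T^\circ(B+\nabla u)+(\kappa-\varepsilon)/2 .$$
Let $\varepsilon\to0$. ∎

*Proof of Proposition 3.2.* By Proposition 3.1, for every $B\in\mathcal S(\mathcal C)$,
$$\ell_T^\circ(\hat S_T)\ge\ell_T(\hat S_T)-\kappa/2\ge\ell_T^\circ(B)-\gamma_T. \tag{10}$$
Almost surely, $\mu_T\to\mu$ weakly and with second moments. Also $|X_T|^2/T\to0$, by stationarity, $\mathbb E\sup_{t\le1}|X_t|^2<\infty$ and the Borel–Cantelli lemma. In particular, $\ell_T^\circ(B)\to-\frac12\mu(|B|^2)$.

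Let $b_T=|\hat S_T(0)|$. The endpoint term in $\ell_T^\circ(\hat S_T)$ is $o(1+b_T)$, while $\mu_T(|\hat S_T|^2)\ge b_T^2/2-O(1)$. By (10), $b_T$ stays bounded. The Arzelà–Ascoli theorem then gives locally uniform limit points. By (10) and Fatou's lemma, each limit point $B_\infty$ satisfies
$$\mu(|B_\infty|^2)\le\mu(|B|^2)\qquad\text{for all }B\in\mathcal S(\mathcal C).$$

In case (i), take $B(x)=-\varepsilon x$ with $\varepsilon\to0$. Since $f>0$, this gives $B_\infty=0$.

In case (ii), $(B_\infty(y)-B_\infty(y'),y-y')\le-a|y-y'|^2$. For independent $Y,Y'$ with law $\mu$, it follows that
$$\mu(|B_\infty|^2)=|\mu(B_\infty)|^2+\tfrac12\mathbb E|B_\infty(Y)-B_\infty(Y')|^2\ge a^2\mu(|x-\bar x|^2).$$
The choice $B=-a(x-\bar x)$ forces equality. Hence $\mu(B_\infty)=0$ and $B_\infty(y)-B_\infty(y')=-a(y-y')$, which identifies the limit. ∎

## 4. Examples

Let $S(x)=Ax$, with $A$ symmetric and negative definite. The kernel estimator of [5] is consistent for this Ornstein–Uhlenbeck process. Near-maximizers over a Lipschitz ball containing $S$ converge instead to the drift of Brownian motion.

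Next consider the particle system of [5] with quadratic potential,
$$dX_{k,t}=-\Big[2X_{k,t}+\frac\theta N\sum_{l=1}^N(X_{k,t}-X_{l,t})\Big]dt+dW_{k,t},\qquad k=1,\dots,N,$$
where $N\ge2$ and $\theta\ge0$. The Jacobian of its drift has eigenvalues $-2$ and $-2-\theta$. So the model in Proposition 3.2(ii) is correctly specified when $0<a<2$ and $L>2+\theta$. Nevertheless the fitted drift converges to $-ax$. It describes independent particles, whatever the interaction $\theta$.

Finally, concavity of the potential alone is not a usable constraint. Apply Proposition 3.1 with $\mathcal C=\{-LI\le A\le-I\}$ and $B(x)=-x$, and let $L\to\infty$. For every $T>0$ and $d\ge2$, the likelihood is almost surely unbounded over the drifts in $\mathcal S_d$ with log-concave invariant density.
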